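# How much can the data slow the Gibbs sampler in Bayesian image restoration?

Claude

*Autonomous unpublished manuscript*

## Summary

We compare the Gibbs sampler for a binary image posterior with the sampler for its Ising prior, making no assumption about the data. On any graph, the relaxation time with data is at most the largest relaxation time without data on an induced subgraph with the interactions doubled. For a rectangular image of $N$ pixels with first-order neighbourhoods and free boundary, we obtain a comparison at the same value of the smoothing parameter $\beta$. For every $\delta>0$, every $\beta$ and all data, the posterior convergence time is at most the prior convergence time to the power $2+\delta$, times a polynomial in $N$ and $e^\beta$. The exponent 2 cannot be lowered: for each $\beta$ above the critical value, it is attained on long rectangles by suitably chosen real-valued data. At the critical value, convergence takes polynomial time for all data. For higher dimensions and second-order neighbourhoods we give an upper bound in terms of the surface tension of the prior.

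*Some key words:* Bayesian image restoration; Correlation inequality; Coupling from the past; Gibbs sampler; Ising model; Relaxation time; Surface tension.

## 1 Introduction

In the Bayesian approach to binary image restoration (Geman & Geman, 1984; Besag, 1986), the prior is an Ising model and the data enter the posterior as an external field. Gibbs (2000) gave explicit bounds of order $N^2$ on the convergence time of the Gibbs sampler for both distributions. In two or more dimensions her bounds need weak smoothing or reliable observations. Her bounds with data improve on her bound without data, and reduce to it as the observations become uninformative.

This pattern suggests a general question. Does the convergence time for the prior control the convergence time for every posterior? If so, one analysis, made before any image is observed, would serve for all data and all noise levels. The corresponding static statement is true: Ding, Song & Sun (2023) proved that boundary influence is greatest when there is no field. The direct dynamic analogue is false, because data can create metastable states deeper than any the prior possesses.

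We determine the size of this effect. On an arbitrary graph, data can do no more harm than deleting some pixels and doubling the interactions. On a planar rectangle with first-order neighbourhoods, data can essentially square the convergence time and can do no worse. The planar bound holds uniformly through the phase transition. In particular, it extends the polynomial bound of Lubetzky & Sly (2012) at the critical point from arbitrary boundary conditions to arbitrary fields. We do not prove a comparison at equal interactions on arbitrary graphs.

The model is set out in §2, and two general inequalities are proved in §3. They are applied to the prior in §4 and to the posterior in §5. Exact sampling and systematic scans are treated in §6.

## 2 The Restoration Model and its Gibbs Sampler

The $N$ pixels are the vertices of a graph, whose edges we call bonds. For $x\in\{-1,+1\}^N$ let

$$\mu_{J,h}(x)\propto\exp\Big(\sum_{\langle i,j\rangle}J_{ij}x_ix_j+\sum_i h_ix_i\Big).\tag{1}$$

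The usual prior has $J_{ij}=\beta$ on every bond and $h=0$. If each pixel is observed after a sign change of probability $\alpha$, the posterior given $y$ is (1) with $h_i=\frac12y_i\log\{(1-\alpha)/\alpha\}$. With additive $N(0,\sigma^2)$ noise it is (1) with $h_i=y_i/\sigma^2$, so that every real vector $h$ can occur. Our upper bounds hold for all $h$, and so do not depend on the model being correct.

An iteration of the random scan Gibbs sampler chooses a pixel $i$ uniformly and redraws $x_i$ given the other values $x_{-i}$. We write $x^i$ for $x$ with pixel $i$ reversed, and $J_D$ for the restriction of $J$ to a set of pixels $D$. We use the Griffiths and FKG inequalities freely; see Friedli & Velenik (2017, Ch. 3).

## 3 Comparing the Posterior with the Prior

### 3.1 Relaxation time and convergence time

Let $\tau(\epsilon)$ be the number of iterations needed, from the worst initial state, to come within $\epsilon$ of $\mu=\mu_{J,h}$ in total variation. Put

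$$\mathcal E(f)=\sum_iE\{\operatorname{var}(f\mid X_{-i})\}=\sum_i\sum_{\{x,x^i\}}\frac{\mu(x)\mu(x^i)}{\mu(x)+\mu(x^i)}\{f(x)-f(x^i)\}^2 .$$

The relaxation time $R=R(J,h)$ is the least constant such that $\operatorname{var}(f)\le R\,\mathcal E(f)$ for all $f$. Taking $f=x_i$ shows that $R\ge1$. The sampler has nonnegative eigenvalues and spectral gap $1/(NR)$. With $W=\sum_{\langle i,j\rangle}|J_{ij}|$ and $\epsilon<1/2$,

$$(NR-1)\log\frac1{2\epsilon}\ \le\ \tau(\epsilon)\ \le\ 2+N\log\frac{2N}{\epsilon}+NR\Big(4W+\log\frac1\epsilon\Big).\tag{2}$$

The lower bound is standard (Levin & Peres, 2017, Ch. 12). For the upper bound, all pixels are visited within $\lceil N\log(2N/\epsilon)\rceil$ iterations, except with probability at most $\epsilon/2$. Condition on such a sequence of visits. By considering the last visit to each pixel, the probability of ending at $x$ is at most $\prod_i\max_z\mu(x_i\mid z_{-i})$. On the other hand $\mu(x)\ge\prod_i\min_z\mu(x_i\mid z_{-i})$. The density with respect to $\mu$ is therefore at most $e^{8W}$, whatever $h$ is. After $k$ further iterations the distance is at most $\frac12e^{4W-k/(NR)}$, which gives (2). It thus suffices to study $R$.

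### 3.2 Two general inequalities

Our first result uses the duplicated variables of Lebowitz (1974) and Percus (1975). The interactions may have either sign, so it also applies to posteriors for linearly blurred images.

**Theorem 1.** *For every finite graph, all real $J$ and all $h$,*

$$R(J,h)\le\max_{D\neq\emptyset}R(2J_D,0).$$

*Proof.* Call the right-hand side $R_0$. Let $X,Y$ be independent draws from $\mu$, and put $c=(X+Y)/2$ and $d=(X-Y)/2$. Then $X_iX_j+Y_iY_j=2c_ic_j+2d_id_j$, and the field acts only on $c$. Given $c$, the vector $d$ is supported on $D=\{i:c_i=0\}$ and has law $\mu_{2J_D,0}$ there. The function $g=f(X)-f(Y)$ is odd in $d$, so its conditional mean is zero. Hence

$$2\operatorname{var}(f)=E(g^2)\le R_0\sum_iE\{\operatorname{var}(g\mid X_{-i},Y_{-i},c_i)\}.\tag{3}$$

Fix $X_{-i}$ and $Y_{-i}$. Let $p,q$ be the conditional probabilities of $X_i=1$ and $Y_i=1$. Let $A,B$ be the changes in $f(X),f(Y)$ when pixel $i$ is raised from $-1$ to $1$. Write $u=p(1-p)$ and $v=q(1-q)$. Averaged over $c_i$, the conditional variance in (3) equals

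$$\frac{uv(A+B)^2}{p(1-q)+q(1-p)}=\frac{uv(A+B)^2}{u+v+(p-q)^2}\le uA^2+vB^2,$$

by the Cauchy–Schwarz inequality. The sum in (3) is therefore at most $2\mathcal E(f)$. $\square$

For example, a one-dimensional prior with interaction $K$ has $R\le(1-\tanh2K)^{-1}$ (Nacu, 2003). So every one-dimensional posterior has $R\le(1+e^{8\beta})/2$, and (2) gives an explicit multiple of $N^2$ for all $\beta$ and all data.

The factor 2 multiplying $J_D$ cannot be reduced. On a path take $h_i=2\beta/N$, with an extra $-\beta$ at each end. The two constant images are equally likely, and the indicator of the all-minus image gives $R\ge e^{4\beta(1-1/N)}/(2N)$. Without data and with interaction $K$, the relaxation time for fixed $N$ is $O(e^{2K})$, since bonds need only be broken one at a time. Now let $\beta\to\infty$, and then $N\to\infty$.

Doubling the interactions can cross a phase transition, so our second result keeps them fixed. Suppose that the pixels are divided into layers $S_1,\dots,S_m$, where $m\ge3$, and that each bond lies within a layer or joins consecutive layers. For $1<j<m$, let $Z_j^{++}$ be the partition function of $S_j$ with no field and with both adjacent layers set to $+1$. Let $Z_j^{+-}$ be the same with $S_{j+1}$ set to $-1$. Define

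$$\Lambda=\max_{1<j<m}\frac{Z_j^{++}}{Z_j^{+-}},\qquad R^*=\max_{j<m}\ \sup_gR(J_{S_j\cup S_{j+1}},g).$$

Each ratio equals $(1+r)/(1-r)$, where $r$ is the correlation between the two adjacent layers once each has been merged into a single spin. By the Griffiths inequalities, $\Lambda$ increases with $J\ge0$.

**Theorem 2.** *If $J\ge0$, then for every $h$*

$$R(J,h)\le4m\Lambda^2R^*,\qquad R(J,0)\le4m\Lambda R^*.$$

*Proof.* Fix $1<j<m$. Let $a$ and $b$ be configurations on the layers before and after $S_j$. Let $F(a,b)$ be the log partition function of $S_j$ with field $h$ and these boundary values. We first show that

$$F(a,b')+F(a',b)-F(a,b)-F(a',b')\le2\log\Lambda\quad\text{for all }a,a',b,b'.\tag{4}$$

Put $G(a)=F(a,+)-F(a,-)$. If $a\le\bar a$, the FKG inequality shows that $F(\bar a,b)-F(a,b)$ increases with $b$. Its oscillation in $b$ is therefore $G(\bar a)-G(a)\ge0$. For general $a,a'$, pass from one to the other through $a\vee a'$, or through $a\wedge a'$. This bounds the oscillation of $F(a,\cdot)-F(a',\cdot)$ by each of

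$$2G(a\vee a')-G(a)-G(a'),\qquad G(a)+G(a')-2G(a\wedge a').$$

The average of these is at most $G(+)-G(-)$, which we call $4K_h$.

Now merge the pixels before $S_j$ into one spin $s$, and those after it into one spin $s'$. Then $F(s,s')=K_hss'+ps+qs'+\text{constant}$ for some $p,q$. Theorem 1.1 of Ding et al. (2023) states that, for nonnegative interactions, the mean $M(g)$ of a given spin in the field $g$ satisfies

$$M(g+e)-M(g-e)\le M(e)-M(-e)\qquad(e\ge0).$$

Here $e$ may be infinite at sites where $g$ is finite. Apply this to $s$, with $e$ infinite at $s'$ and zero elsewhere, and with $g$ equal to $h$ on $S_j$, to $-p$ at $s$ and to $0$ at $s'$. We obtain $\tanh K_h\le\tanh K_0$. Since $e^{2K_0}=Z_j^{++}/Z_j^{+-}$, this proves (4).

Let $X,Y$ be independent draws from $\mu$. Put $V_1=Y$ and $V_m=X$. For $1<j<m$, let $V_j$ equal $X$ before $S_j$ and $Y$ after it, and draw $V_j$ on $S_j$ from its conditional distribution under $\mu$. By (4), the density of $V_j$ with respect to $\mu$ is

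$$\frac{\mu(a)\mu(b)}{\mu(a,b)}=\sum_{a',b'}\mu(a',b')\,\frac{\mu(a,b')\mu(a',b)}{\mu(a,b)\mu(a',b')}\le\Lambda^2.$$

Let $f_j$ be the conditional mean of $f$ given the pixels outside $S_j\cup S_{j+1}$. The images $V_j$ and $V_{j+1}$ agree on those pixels, so $f_j(V_j)=f_j(V_{j+1})$. Therefore

$$E\{f(X)-f(Y)\}^2\le m\sum_jE\{f(V_{j+1})-f(V_j)\}^2\le4m\Lambda^2\sum_jE(f-f_j)^2\le8m\Lambda^2R^*\mathcal E(f).\tag{5}$$

The left-hand side is $2\operatorname{var}(f)$, which proves the first assertion.

Suppose that $h=0$. The second eigenvalue has an increasing eigenfunction (Nacu, 2003). Indeed, the sampler preserves increasing functions, and these span all functions, so one is obtained by iterating the transition matrix on a suitable centred increasing function and rescaling. Its odd part $f$ is a nonzero eigenfunction. Repeat the construction with $Y=-X$. The density of $V_j$ is now $\exp\{F(a,-b)-F(a,b)\}$. This is at most $\Lambda$, by (4) with $a'=-a$ and $b'=-b$. Thus (5) holds with $\Lambda$ in place of $\Lambda^2$, and its left-hand side is $4\operatorname{var}(f)$. $\square$

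### 3.3 Earlier convergence results

For $\beta$ below the critical value $\beta_c$, the inequality of Ding et al. (2023) gives $O(N\log N)$ convergence on lattices for all data. Bauerschmidt & Dagallier (2024) used it to bound the log Sobolev constant in terms of the zero-field susceptibility. Their bound is polynomial at $\beta_c$ in dimensions above four, but not in the plane. Pei (2026) used it near the tree threshold, and Ding, Huang & Xia (2023) used related static consequences for the planar random field model.

At $\beta_c$, Lubetzky & Sly (2012) proved polynomial convergence in planar boxes with arbitrary boundary conditions and no field in the interior. Above $\beta_c$, Martinelli (1994) and Cesi et al. (1996) showed that the surface tension gives the exponential rate for the prior on a square with free boundary. Their upper bounds also move across the image through overlapping blocks.

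For arbitrary data above $\beta_c$, the best bound known to us is the cut-width bound (Berger et al., 2005). For an image of height $L$ it gives $\log R\le4\beta L+O(\beta+\log N)$. It rests on the complementary paths of Jerrum & Sinclair (1989), which splice two images along a sharp seam. Theorem 2 follows that idea, but resamples a thick seam and charges it only its free energy under the prior.

Better bounds are available for random fields under spatial mixing conditions (El Alaoui et al., 2023). Algorithms other than the Gibbs sampler can also be faster; see Liu & Yin (2026).

## 4 The Planar Model without Data

In this section and §5.1, the image is an $L\times M$ rectangle with $2\le L\le M$ and $N=LM$. It has first-order neighbourhoods and free boundary. The critical value is $\beta_c=\frac12\log(1+\surd2)$, and Onsager's surface tension is

$$\kappa=\kappa(\beta)=\max(0,\ 2\beta+\log\tanh\beta),$$

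which is positive exactly when $\beta>\beta_c$. We write $R(\beta,h)$ when all interactions equal $\beta$. The theorems of §§4 and 5 are proved in the Appendix.

**Theorem 3.** *There is an absolute constant $C$ such that, for every such rectangle, every $\beta>0$ and all interactions $0\le J_{ij}\le\beta$,*

$$\log R(\beta,0)\ge\kappa L-C\log N,\qquad\log R(J,0)\le\kappa L+C\{(\kappa L)^{1/3}+\beta+\log N\}.$$

For squares and fixed $\beta>\beta_c$, the leading term is that of Cesi et al. (1996). We need the present form because it is uniform in $\beta$ and in the shape of the image.

## 5 The Model with Arbitrary Data

### 5.1 Planar images with first-order neighbourhoods

**Theorem 4.** *There is an absolute constant $C$ such that, under the assumptions of Theorem 3 and for every $h$,*

$$\log R(J,h)\le2\kappa L+C\{(\kappa L)^{1/3}+\beta+\log N\}.\tag{6}$$

*Consequently, for each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that*

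$$\tau_{\rm post}(1/4)\le(Ne^\beta)^{C_\delta}\,\tau_{\rm prior}(1/4)^{2+\delta},\tag{7}$$

*where $\tau_{\rm post}$ and $\tau_{\rm prior}$ are the convergence times for $\mu_{J,h}$ and $\mu_{\beta,0}$.*

For $\beta\le\beta_c$ the bound is polynomial in $N$ for all data. On a square, the proof gives $R\le CN^{32}$; we have not tried to optimise this exponent. For $\beta=0.5$ the coefficient of $L$ in (6) is $0.46$, against $2$ in the cut-width bound. For $\beta=0.75$ the two coefficients are $2.09$ and $3$. Unequal interactions are allowed, so the theorem covers priors in which smoothing is weakened across suspected edges.

The next result shows that the factor 2 in (6) is real.

**Theorem 5.** *Fix $\beta>\beta_c$ and let $M=L^5+L^3+1$. As $L\to\infty$, there are fields $h$ on the $L\times M$ rectangle for which*

$$\log R(\beta,h)\ge2\kappa L-O(L^{3/4}).$$

*Thus, under additive normal noise, there are data for which $\tau_{\rm post}(1/4)=\tau_{\rm prior}(1/4)^{2+o(1)}$.*

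The reason is simple. Under the prior, a single interface can enter at one end of the image and leave at the other. The data in Theorem 5 favour one colour at both ends, and weakly favour the other colour in between. The second colour can then appear only by creating two interfaces at once. These data are chosen adversarially. We do not know the worst exponent for square images.

### 5.2 Higher dimensions and second-order neighbourhoods

Let the image be a cube of side $L$ in $\mathbb Z^d$, where $d\ge2$. Let the neighbours of a pixel be given by a fixed symmetric set of displacements in $\{-1,0,1\}^d$. This includes the eight-neighbour planar model.

For even $w$, let $Z_w^+$ be the zero-field partition function of a cube of side $w$ with boundary values $+1$. Let $Z_w^\pm$ be the same with boundary values of opposite signs on the two sides of the mid-plane normal to the first axis. The surface tension is $\kappa=\liminf_w w^{1-d}\log(Z_w^+/Z_w^\pm)$.

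**Theorem 6.** *For fixed $d$, neighbourhood system and $\beta$, as $L\to\infty$,*

$$\sup_h\log R(\beta,h)\le\{2\kappa+o(1)\}L^{d-1}.$$

For first-order neighbourhoods with $d\ge3$ and $\beta>\beta_c$, the prior has $\log R\ge cL^{d-1}$ for some $c>0$ and all large $L$. This follows from surface-order large deviations (Pisztora, 1996; Bodineau, 2005, 2006). Together with the known result below $\beta_c$, Theorem 6 therefore bounds $\tau_{\rm post}$ by a power of $\tau_{\rm prior}$ for these models at each $\beta\ne\beta_c$. The power may depend on $d$ and $\beta$, but not on the data.

## 6 Exact Sampling and Systematic Scans

Suppose that $J\ge0$, and let $T$ be the time taken for the monotonically coupled chains started from the two constant images to meet. It has the law of the coalescence time in coupling from the past (Propp & Wilson, 1996). Summing the probabilities of disagreement over pixels gives $\operatorname{pr}[T>\tau\{1/(4N)\}]\le1/2$. Repeating the attempt gives

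$$E(T)\le2\tau\{1/(4N)\}.$$

By (2), our upper bounds for attractive models therefore apply to exact sampling.

They also apply to a systematic scan in any order, at the cost of a polynomial factor; compare Chlebicka, Łatuszyński & Miasojedow (2025). Let $P_i$ be the projection corresponding to an update of pixel $i$. For centred $f$ put $f_0=f$ and $f_i=P_if_{i-1}$, and let

$$\Delta=\|f\|^2-\|f_N\|^2=\sum_i\|f_i-f_{i-1}\|^2 .$$

Then $\|f-P_if\|^2\le\|f-f_i\|^2\le N\Delta$, so $\Delta\ge\|f\|^2/(N^2R)$. The density bound of §3.1 holds after one sweep. Hence $1+\lceil2N^2R(4W+\log\epsilon^{-1})\rceil$ sweeps suffice.

## Appendix

### *Proofs for §§4 and 5*

Define $\beta^*$ by $\tanh\beta^*=e^{-2\beta}$. Then $\sinh2\beta\,\sinh2\beta^*=1$, and $\kappa=2(\beta-\beta^*)$ for $\beta\ge\beta_c$.

We use the classical diagonalisation of the transfer matrix with free ends (Kaufman, 1949; Schultz, Mattis & Lieb, 1964; Abraham, 1971) in the following form. Let $\mathsf X_i,\mathsf Z_i$ be the Pauli matrices on $n\ge2$ sites, and let $K,K'>0$. Put

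$$\mathsf T=\exp\Big(\frac K2\sum_{i<n}\mathsf Z_i\mathsf Z_{i+1}\Big)\exp\Big(K'\sum_i\mathsf X_i\Big)\exp\Big(\frac K2\sum_{i<n}\mathsf Z_i\mathsf Z_{i+1}\Big).$$

Let $B$ be the $n\times n$ lower bidiagonal matrix with subdiagonal entries $b=\cosh K'\sinh K$ and diagonal entries $a=\sinh K'\cosh K$, except that $B_{nn}=\sinh K'$. Write its singular values as $\sinh(\gamma_j/2)$, where $0<\gamma_1\le\dots\le\gamma_n$.

**Lemma A1.** *Up to a common factor, the eigenvalues of $\mathsf T$ are $\exp(-\sum_{j\in I}\gamma_j)$ for $I\subseteq\{1,\dots,n\}$. The eigenvector indexed by $I$ has parity $\prod_i\mathsf X_i=(-1)^{|I|}$.*

*Proof.* The cited diagonalisation gives this statement with $e^{\pm\gamma_j}$ the eigenvalues of conjugation by $\mathsf T$ on the span of the $2n$ Jordan–Wigner operators. After a choice of phases, that map is $Q^{\rm T}Q$ with $Q=Q_1Q_2$. Here $Q_1$ is a hyperbolic rotation through $K'$ in each coordinate plane $(2i-1,2i)$, and $Q_2$ is a hyperbolic rotation through $K$ in each plane $(2i,2i+1)$.

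The singular values of $\{Q-(Q^{\rm T})^{-1}\}/2$ are thus the numbers $\sinh(\gamma_j/2)$, each twice. This matrix consists of the entries of $Q$ that link odd and even coordinates. Multiplying out shows that its two blocks are $B$, and $B$ with its rows and columns reversed. $\square$

**Lemma A2.** *For a planar layer of height $L$ and width $w\ge1$, with $0\le J_{ij}\le\beta$,*

$$\log(Z^{++}/Z^{+-})\le L(\kappa^2+\pi^2/w^2)^{1/2}.$$

*Proof.* By monotonicity we may take $J_{ij}=\beta\ge\beta_c$. Call the ratio $\Lambda(L)$. Cutting a layer of height $kL$ into $k$ pieces shows that $\Lambda(L)^k\le\Lambda(kL)$. It is therefore enough to bound the exponential growth rate of $\Lambda$.

Describe a row by the $n=w+1$ products of horizontally adjacent values, including those at the two walls. The product of these $n$ signs is $+1$ for equal walls and $-1$ for opposite walls. Reversing a pixel reverses two consecutive signs. In the basis in which the $\mathsf X_i$ are diagonal, the transfer matrix from row to row is therefore similar to a multiple of $\mathsf T$, with $K=\beta^*$ and $K'=\beta$. The two boundary conditions are its two parity sectors, and its entries are positive within each. By Lemma A1 and the Perron–Frobenius theorem, the growth rate is $\gamma_1$.

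Here $a-b=\sinh(\kappa/2)$ and $ab=1/4$. For $v_i=(-1)^i\sin(\pi i/n)$, which vanishes at $i=n$,

$$\sinh^2\frac{\gamma_1}2\le\frac{\|Bv\|^2}{\|v\|^2}=a^2+b^2-2ab\cos\frac\pi n=\sinh^2\frac\kappa2+\sin^2\frac\pi{2n}.$$

The function $t\mapsto\sinh^2(t^{1/2})$ has derivative at least 1, so $\gamma_1^2\le\kappa^2+\pi^2/n^2$. $\square$

*Proof of the upper bound in Theorem 3 and of* (6). Let $u(l,m)$ be the supremum of $\log R(J,h)$ over all $h$ and all $0\le J\le\beta$ on an $l\times m$ rectangle. It increases in each argument, because interactions may be zero. Theorem 1 and comparison with the uniform distribution give $u(2,2)\le C(1+\beta)$.

Let $n\ge4$ be a power of 2. Apply Theorem 2 and Lemma A2 with four layers of width $n/4$, first to an $n\times n$ square and then along the longer side of an $(n/2)\times n$ rectangle. This gives

$$u(n,n)\le u(n/2,n/2)+3\kappa n+12\pi+2\log16 .$$

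Hence $u(n,n)\le6\kappa n+63\log n+C(1+\beta)$.

Next divide an $l\times m$ rectangle into layers of height $l$ and width $l$. The last layer may be narrower, since it does not enter $\Lambda$. With fewer than three layers no division is needed. We obtain

$$u(l,m)\le\log(4m)+2\kappa l+2\pi+u(l,2l)\le C\{1+\kappa l+\beta+\log(lm)\}.\tag{A1}$$

Finally, divide the $L\times M$ rectangle into layers of width $w\le L$, and apply (A1) to the blocks with $l=2w$ and $m=L$. Then

$$\log R(J,h)\le2L(\kappa^2+\pi^2/w^2)^{1/2}+C(\kappa w+\beta+\log N),$$

and the leading factor 2 may be dropped when $h=0$. If $\kappa L\le1$, take $w=L$. Otherwise take $w=\lceil(\kappa L)^{1/3}/\kappa\rceil\le L$. In that case the square root is at most $\kappa+\pi^2/(2\kappa w^2)$, while $L/(\kappa w^2)\le(\kappa L)^{1/3}$ and $\kappa w\le(\kappa L)^{1/3}+2\beta$. Both bounds follow. $\square$

*Proof of the lower bound in Theorem 3.* Since $R\ge1$, we may assume that $\beta>\beta_c$. We use the random-line representation (Pfister & Velenik, 1999). Form a dual graph $H$ with a vertex in each unit face of the rectangle and a leaf outside each bond of its perimeter. The bonds joining unequal pixels give a set of dual edges that has even degree at every face. Each such set has probability proportional to $z^{\text{size}}$, where $z=\tanh\beta^*$.

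At faces of degree four, join north to east and south to west. This splits the set into closed curves and arcs, each arc joining two leaves. The span of an arc is the $\ell^\infty$ distance between its ends.

A given arc $\omega$ occurs exactly when its edges are present and certain adjacent edges, determined by the joining rule, are absent. Let $\bar\omega$ be the set of all these edges. Let $Y(H)$ be the sum of $z^{\text{size}}$ over even subgraphs of $H$, and let $Y'(H)$ be the same sum with all leaves identified. Then

$$\operatorname{pr}(\omega\text{ occurs})=z^{|\omega|}\frac{Y'(H\setminus\bar\omega)}{Y'(H)}\le z^{|\omega|}\frac{Y(H\setminus\bar\omega)}{Y(H)}.\tag{A2}$$

To see the inequality, note that $Y(H)/Y(H\setminus\bar\omega)$ is the mean of $\prod_{ij\in\bar\omega}(1+zs_is_j)$ in the Ising model on $H\setminus\bar\omega$ with interaction $\beta^*$. By the Griffiths inequalities, this mean increases when leaves are identified.

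Summed over arcs from $p$ to $q$, the right-hand side of (A2) is the correlation of $s_p$ and $s_q$ on $H$. This is at most the full-plane correlation, which is at most $\exp(-\kappa\|p-q\|_\infty)$ (Pfister & Velenik, 1999). Given that $\omega$ occurs, the remaining edges follow the same model on $H\setminus\bar\omega$, so the bound can be iterated. Let $A$ be the event that some collection of at most eight arcs has total span at least $L$. There are at most $N$ leaves, so

$$\mu(A)\le8N^{16}e^{-\kappa L}.$$

Let $o$ be the bottom left pixel, and let $k(x)$ be the number of arcs joining the left side to the bottom side. Put $f(x)=x_o(-1)^{k(x)}$. This function is odd, so its variance is 1. We claim that $f(x)\ne f(x^i)$ only if $x\in A$ or $x^i\in A$.

Call an arc changed if it occurs in exactly one of $x$ and $x^i$. It must visit a face adjacent to $i$, so each configuration has at most eight changed arcs. Regard the changed arcs as edges of a multigraph on the leaves. If $i$ is on the perimeter, add an edge, of span 1, between the leaves of its two perimeter bonds. Every degree is now 0 or 2, so the multigraph is a union of cycles. The added edge joins the left side to the bottom side exactly when $i=o$.

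If $f(x)\ne f(x^i)$, some cycle therefore has an odd number of edges between the left and bottom sides. That cycle must visit a third side, and hence two opposite sides. Its total span is at least $2L$. So the changed arcs of one of the two configurations have total span at least $L$, proving the claim.

It follows that $\mathcal E(f)\le4N\mu(A)$, and so $R(\beta,0)\ge e^{\kappa L}/(32N^{17})$. $\square$

*Proof of* (7). Combine (6), the lower bound in Theorem 3 and (2). Use $W\le2\beta N$ and $C(\kappa L)^{1/3}\le\delta\kappa L+C'_\delta$. $\square$

*Proof of Theorem 5.* Constants may depend on $\beta$, and $L$ is large. The transfer matrix between columns $\xi,\xi'\in\{-1,1\}^L$ is proportional to

$$d(\xi)e^{\beta\xi\cdot\xi'}d(\xi'),\qquad d(\xi)=\exp\Big(\frac\beta2\sum_i\xi_i\xi_{i+1}\Big).$$

This is $\mathsf T$ with $n=L$, $K=\beta$ and $K'=\beta^*$. Normalise it to have largest eigenvalue 1.

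*Step 1: the spectrum.* Now $b-a=\sinh(\kappa/2)$ and $a/b=e^{-\kappa}$. Deleting the first row and last column of $B$ leaves a matrix whose singular values are all at least $b-a$. By interlacing, $\gamma_2\ge\kappa$. Solving $(Bv)_i=0$ for $i\ge2$, with $v_1=1$, gives $\|Bv\|=a$ and $|v_L|\ge(b/a)^{L-1}$. Hence $\gamma_1\le Ce^{-\kappa L}$.

Thus $\mathsf T$ has a positive even unit eigenvector $\psi_0$ with eigenvalue 1, and an odd unit eigenvector $\psi_1$ with eigenvalue $e^{-\gamma_1}$. All other eigenvalues lie in $(0,e^{-\kappa}]$. The entries of $\mathsf T$ are within a factor $e^{CL}$ of each other, so $\min\psi_0\ge e^{-CL}$.

Let $c$ be the middle row, and choose the sign of $\psi_1$ so that $m=\langle\psi_0,\xi_c\psi_1\rangle\ge0$. In the infinite strip, two pixels of row $c$ at distance $r$ have correlation at most $m^2+e^{-\kappa r}$. As $L\to\infty$, this correlation tends to its full-plane value, which is bounded away from zero uniformly in $r$ because $\beta>\beta_c$. Fixing a large $r$ shows that $m$ is bounded away from zero.

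*Step 2: the data at the ends.* The odd function $\psi_1/\psi_0$ has mean square 1 under the distribution $\psi_0^2$. So it is at most $-1$ at some column $\zeta$. Put the field $\theta\zeta$ on the first and last columns, and let $g(\xi)=d(\xi)e^{\theta\zeta\cdot\xi}$. As $\theta$ runs from 0 to $\infty$, the ratio $\langle g,\psi_1\rangle/\langle g,\psi_0\rangle$ moves continuously from 0 to a limit at most $-1$. Choose a finite $\theta$ at which it equals $-1+\eta$, where $\eta=e^{-\kappa L}$. Let $\nu$ be the distribution (1) with these end fields only.

*Step 3: reduction to a two-state chain.* Let $k=L^2$ and $s=L^3$, and number the columns from $0$ to $(k+1)s$. Mark the pixels of row $c$ in columns $s,2s,\dots,ks$. Their values $z_1,\dots,z_k$ have probability

$$\frac{\langle g,\mathsf T^s\Pi_{z_1}\mathsf T^s\cdots\Pi_{z_k}\mathsf T^sg\rangle}{\langle g,\mathsf T^{(k+1)s}g\rangle}$$

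under $\nu$, where $\Pi_z$ is multiplication by the indicator of $\xi_c=z$. Replace each $\mathsf T^s$ by its part on the span of $\psi_0$ and $\psi_1$. The numerator and denominator each change by at most $(k+1)e^{-\kappa s}\|g\|^2$. Both denominators are at least $\langle g,\psi_0\rangle^2\ge e^{-CL}\|g\|^2$. Summing over the $2^k$ sequences, the distribution changes by at most $e^{-L^2}$ in total variation.

In the basis $(\psi_0\pm\psi_1)/\surd2$, the reduced quantities are

$$\mathsf T^s=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad\Pi_z=\frac12\begin{pmatrix}1+mz&0\\0&1-mz\end{pmatrix},\qquad g\propto\begin{pmatrix}\eta\\2-\eta\end{pmatrix},$$

where $p=(1-e^{-s\gamma_1})/2\le Cs\eta$. They describe a hidden sequence of $k+2$ signs, given which the $z_j$ are independent with means $\pm m$.

Relative to the all-minus hidden sequence, each change of sign has weight $p/(1-p)$, and each plus end has weight $\eta/(2-\eta)$. The total number of such factors is even. The hidden sequence is therefore all minus except with probability $O\{(\eta+kp)^2\}=O(L^{10}\eta^2)$. It is all plus with probability at least $\eta^2/5$.

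Put $U=m+k^{-1}\sum_jz_j$ and $t=L^{-1/4}$. Hoeffding's inequality now gives

$$\nu(|U|>t)\le CL^{10}\eta^2,\qquad\nu(U\ge m)\ge\eta^2/10.\tag{A3}$$

*Step 4: the data in the interior.* Add the field $\lambda/k$ at each marked pixel, where $\lambda=3\kappa L/m=O(L)$. The resulting posterior is proportional to the measure $\tilde\mu=e^{\lambda U}\nu$. Let $A=\{U\le t\}$ and $A'=\{t<U\le t+2/k\}$. By (A3),

$$\tilde\mu(A)\ge\tfrac12e^{-\lambda t},\qquad\tilde\mu(A^c)\ge1,\qquad\tilde\mu(A')\le CL^{10}\eta^2e^{\lambda(t+2/k)}.$$

Every transition out of $A$ reverses a marked pixel and lands in $A'$. Taking $f$ to be the indicator of $A$,

$$R(\beta,h)\ge\frac{\min\{\tilde\mu(A),\tilde\mu(A^c)\}}{2k\,\tilde\mu(A')}\ge\exp\{2\kappa L-O(L^{3/4})\}.$$

The last assertion of the theorem follows from Theorems 3 and 4 and (2), since $\log N=O(\log L)$. $\square$

*Proof of Theorem 6.* Fix an even $w$, and use layers of width $w$ normal to the first axis. In a layer, place $\lfloor L/(w+2)\rfloor^{d-1}$ cubes of side $w$, each surrounded laterally by its own collar one pixel thick. Merge every pixel outside the cubes with the nearer of the two adjacent layers. This can only increase $Z^{++}/Z^{+-}$.

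The ratio then factorises. Each cube contributes $Z_w^+/Z_w^\pm$, and each bond joining the two merged spins contributes $e^{2\beta}$. Thus

$$\log\Lambda\le(L/w)^{d-1}\log(Z_w^+/Z_w^\pm)+C\beta(L^{d-1}/w+wL^{d-2}),$$

where $C$ depends only on $d$.

To bound $R^*$, apply Theorem 2 with layers of width 1 in each of the other $d-1$ directions in turn. Each such layer meets $O(wL^{d-2})$ bonds, so its ratio is at most $\exp\{O(\beta wL^{d-2})\}$. The final blocks have at most $2^dw$ pixels. By Theorem 1, their relaxation times are bounded uniformly in the field and in $L$. Hence $\log R^*=o(L^{d-1})$.

Apply Theorem 2, let $L\to\infty$, and then let $w\to\infty$ along a sequence attaining the lower limit in the definition of $\kappa$. $\square$
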